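# A pointwise Tauberian theorem for stochastic games with signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum stochastic games with finitely many states, actions and signals, and view the $n$-stage value $v_n$ and the $\lambda$-discounted value $v_\lambda$ as functions of the initial common-prior information structure. Ziliotto proved that if one family converges uniformly, then both converge uniformly to the same limit. We obtain this conclusion assuming only that one family converges at each finite information structure, and that its limit extends continuously to the universal belief space.

Continuity cannot be dropped or weakened to upper semicontinuity, even when actions and payoffs are public. We construct a game in which both families converge at *every* information structure, but the two limit functions differ. In a second game, $(v_n)$ converges at every information structure while $(v_\lambda)$ diverges at a commonly known initial state. In a third game the roles are reversed. In particular, the values of a fixed finite game need not be equicontinuous, which answers a question left open by Ziliotto.

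## Introduction

In a zero-sum stochastic game (Shapley [11]), the actions of two players determine a stream of payoffs and the evolution of a state. Averaging the first $n$ payoffs gives a game with value $v_n$, and discounting them at rate $\lambda$ gives a game with value $v_\lambda$. With finitely many states and actions and an observed state, the two families have a common limit (Bewley and Kohlberg [1]). In the general model of Mertens, Sorin and Zamir [9], the players only receive private signals. Mertens [8] conjectured that a common limit still exists, and Ziliotto [13] refuted this.

It remains to understand whether convergence of one family forces convergence of the other. Under *uniform* convergence with respect to the initial state, it does. This was shown by Lehrer and Sorin [6] for one player, by Li and Venel [7] for recursive games, and by Ziliotto [14] for general stochastic games. The extensions in [5, 15] also assume uniform convergence. For a game with signals, the state variable is the information structure, so the theorem of [14] requires uniformity over all hierarchies of beliefs.

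Convergence at a single initial state is not enough: [14, Theorem 4.1] gives a game with public signals in which the two limits differ at one state. However, with public signals, convergence at all common beliefs is automatically uniform. In that example, each family must therefore diverge at some other belief. This leaves open the natural form of the question.

> Suppose that one family converges whatever the initial information of the players. Does the other converge, and to the same limit?

The answer would be positive if the values of each game were equicontinuous on the universal belief space, a point left open in [14, Remark 2.4]. The closest result we know is due to Gensbittel, Pęski and Renault [4]. They proved that the values of *all* one-shot games with payoffs in $[-1,1]$ do not form an equicontinuous family. Their games have action sets of unbounded size, and their result does not address the long-run values of a fixed game.

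We give two results. The first is positive (Theorem 2.1). If one family converges at every finite information structure, and the limit extends continuously to the universal belief space, then both families converge uniformly to that extension. No estimate uniform in the horizon is required. The model for the proof is Pólya's classical theorem on monotone functions with a continuous pointwise limit; here the values are monotone in each player's information. Our approximation lemma is related to the density of finite structures [9, Chapter III] and to the continuity result at countable structures in [4].

The second result answers the question above in the negative (Theorem 3.1). Under pointwise convergence on the whole belief space, both Tauberian implications fail, and so does equality of the limits. Moreover, if infinite type spaces are allowed, everywhere convergence of one family places no restriction on the asymptotic shape of the other at a given structure.

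The examples start from the counter used by Lehrer and Sorin [6]. A finite state cannot hold a counter, so we store it in the players' private signals. The tools for this come from computer science: message authentication [12], authenticated secret sharing [10], checking an untrusted stack [2], and the use of competing provers by a verifier with finite memory [3]. The main difficulty is to prove convergence at every information structure, including those in which the players have arbitrary knowledge of the authentication keys.

Section 1 proves the convergence theorem on the universal belief space. Section 2 derives the Tauberian theorem from it. Section 3 contains the examples.

## 1 Monotone functions on the universal belief space

Fix a finite set $K$. An *information structure* is the law $\pi$ of a triple $(k,c,d)\in K\times C\times D$, where $C$ and $D$ are standard Borel spaces. Here $k$ is the state, $c$ is the type of Player 1 and $d$ is the type of Player 2. The structure is *finite* if $C$ and $D$ are finite.

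We use the following facts from [9, Chapter III]. The belief hierarchies of the two players form compact metric spaces $\Theta^1,\Theta^2$, with homeomorphisms
$$\rho^1:\Theta^1\to\Delta(K\times\Theta^2),\qquad \rho^2:\Theta^2\to\Delta(K\times\Theta^1).$$
For each $\pi$ there is an almost surely unique pair of measurable functions $\hat c=\hat c(c)\in\Theta^1$ and $\hat d=\hat d(d)\in\Theta^2$ such that
$$\rho^1(\hat c)=\operatorname{Law}\big((k,\hat d)\mid c\big),\qquad \rho^2(\hat d)=\operatorname{Law}\big((k,\hat c)\mid d\big).\tag{1.1}$$
Write $\hat\pi$ for the law of $(k,\hat c,\hat d)$. These laws are the *consistent* probabilities, and they form a compact metrizable set $\mathbb B$ in the weak\* topology. We call $\mathbb B$ the universal belief space. Each $P\in\mathbb B$ is itself an information structure, for which $\hat c=c$ and $\hat d=d$.

To *garble* a player's type is to replace it by a random variable drawn from a kernel that depends only on that type. We consider real functions $w$ of the information structure with the following properties.

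**Assumption 1.**

1. $w(\pi)=w(\hat\pi)$ for all $\pi$.
2. $|w(\pi)-w(\pi')|\le\|\pi-\pi'\|_1$ for structures on the same space, where $\|\cdot\|_1$ is the total variation norm.
3. Garbling the type of Player 1 does not increase $w$, and garbling the type of Player 2 does not decrease $w$.

**Theorem 1.1.** *Let $(w_r)_{r\ge1}$ be functions satisfying Assumption 1, and let $u:\mathbb B\to\mathbb R$ be continuous. If $w_r(\pi)\to u(\hat\pi)$ for every finite information structure $\pi$, then $w_r\to u$ uniformly on $\mathbb B$.*

The proof rests on a one-sided approximation by finite structures.

**Lemma 1.2.** *For each $\eta>0$ there are finite sets $C_\eta,D_\eta$ and a map $P\mapsto P_\eta$ from $\mathbb B$ to $\Delta(K\times C_\eta\times D_\eta)$ such that:*

*(i) the map $P\mapsto P_\eta$ is continuous;*

*(ii) $w(P)\ge w(P_\eta)-\eta$ for every $P$ and every $w$ satisfying Assumption 1;*

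*(iii) for every $P$, $\widehat{P_\eta}\to P$ as $\eta\to0$.*

*Proof.* Choose a finite continuous partition of unity $(\phi_e)_{e\in C_\eta}$ on $\Theta^1$ whose supports have diameter at most $\eta$. For $d\in\Theta^2$, define $\nu(d)\in\Delta(K\times C_\eta)$ by
$$\nu(d)(k,e):=\int_{\{k\}\times\Theta^1}\phi_e(c)\,\rho^2(d)(\mathrm dk',\mathrm dc).$$
The map $\nu$ is continuous. Choose a finite continuous partition of unity $(\psi_e)_{e\in D_\eta}$ on $\Theta^2$ such that each support has diameter at most $\eta$, and its image under $\nu$ has $\|\cdot\|_1$-diameter at most $\eta$.

Draw $(k,c,d)$ from $P$. Then draw $c_\eta$ and $d_\eta$ independently, with laws $(\phi_e(c))_e$ and $(\psi_e(d))_e$. Let $P_\eta$ be the law of $(k,c_\eta,d_\eta)$.

(i) Each coordinate of $P_\eta$ is the integral of a continuous function against $P$.

(ii) Let $\pi$ be the law of $(k,c_\eta,(d,d_\eta))$. The types $d$ and $(d,d_\eta)$ are garblings of each other, so $w(P)\ge w(\pi)$.

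The conditional law of $(k,c_\eta)$ given $(d,d_\eta)$ is $\nu(d)$. Its conditional law given $d_\eta$ alone is an average of values of $\nu$ on the support of $\psi_{d_\eta}$. These two laws are within $\eta$ of each other. Replacing the first by the second produces a structure $\pi'$ with $\|\pi-\pi'\|_1\le\eta$.

Under $\pi'$, the triple $(k,c_\eta,d_\eta)$ has law $P_\eta$, and $d$ is independent of $(k,c_\eta)$ given $d_\eta$. Thus $d_\eta$ and $(d,d_\eta)$ are garblings of each other, and $w(\pi')=w(P_\eta)$. This gives (ii).

(iii) Let $\hat c_\eta,\hat d_\eta$ be the hierarchies of $c_\eta,d_\eta$ in the structure $P_\eta$. By compactness, it suffices to consider a sequence $\eta\to0$ along which $(k,c,d,\hat c_\eta,\hat d_\eta)$ converges in law, say to $(k,c,d,c',d')$.

Let $F$ be continuous on $\Theta^1\times\Theta^1$ and $G$ be continuous on $K\times\Theta^2$. Since $c_\eta$ is independent of $(k,d)$ given $c$,
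$$\mathbb E\Big[F(c,\hat c_\eta)\big(G(k,d)-\langle\rho^1(c),G\rangle\big)\Big]=0.$$
We also have
$$\mathbb E\Big[F(c,\hat c_\eta)\big(G(k,\hat d_\eta)-\langle\rho^1(\hat c_\eta),G\rangle\big)\Big]\longrightarrow0.$$
Indeed, replace $c$ by a fixed point of the support of $\phi_{c_\eta}$. This moves $c$ by at most $\eta$. The first factor becomes a function of $c_\eta$, so the expectation then vanishes by (1.1) for $P_\eta$.

Pass to the limit in both relations. Given $(c,c')$, the law of $(k,d)$ is $\rho^1(c)$ and the law of $(k,d')$ is $\rho^1(c')$. The same argument applies to Player 2. Hence, in the structure with types $(c,c')$ and $(d,d')$, both pairs $(c,d)$ and $(c',d')$ satisfy (1.1). By uniqueness they coincide almost surely, and $(k,c',d')$ has law $P$. ∎

*Proof of Theorem 1.1.* Let $P^r\to P$ in $\mathbb B$. By Lemma 1.2(ii) and Assumption 1,
$$w_r(P^r)\ge w_r(P_\eta)-\|P^r_\eta-P_\eta\|_1-\eta.$$
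The structure $P_\eta$ is finite, so (i) gives
$$\liminf_r w_r(P^r)\ge u(\widehat{P_\eta})-\eta.$$
By (iii) and the continuity of $u$, we obtain $\liminf_r w_r(P^r)\ge u(P)$. Exchanging the players and changing signs gives $\limsup_r w_r(P^r)\le u(P)$.

This reasoning applies to every subsequence of $(w_r)$. Since $\mathbb B$ is compact and $u$ is continuous, the convergence is uniform. ∎

## 2 Application to stochastic games with signals

### 2.1 The model

A *stochastic game with signals* consists of finite sets $K$ of states, $I,J$ of actions and $A,B$ of signals, a payoff function $g:K\times I\times J\to\mathbb R$, and a transition
$$q:K\times I\times J\to\Delta(K\times A\times B).$$
The initial state and the types are drawn from an information structure $\pi$, and each player learns his type. At stage $m$, the players simultaneously choose $i_m$ and $j_m$, and Player 2 pays $g_m=g(k_m,i_m,j_m)$ to Player 1. Then $(k_{m+1},a_m,b_m)$ is drawn from $q(k_m,i_m,j_m)$. Player 1 learns $a_m$ and Player 2 learns $b_m$. Both have perfect recall.

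The games with payoffs
$$\mathbb E\Big[\frac1n\sum_{m=1}^n g_m\Big]\qquad\text{and}\qquad\mathbb E\Big[\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m\Big]$$
have values $v_n(\pi)$ and $v_\lambda(\pi)$. These depend only on $\hat\pi$ and are continuous on $\mathbb B$ [9, Sections III.4 and IV.3].

The values satisfy the following recursive formula [9, Section IV.3]. For $P\in\mathbb B$ and first-stage strategies $\sigma,\tau$, let $P_{\sigma\tau}$ be the law of $(k_2,(c,i_1,a_1),(d,j_1,b_1))$. Then
$$v_\lambda(P)=\sup_\sigma\inf_\tau\big\{\lambda\,\mathbb E[g_1]+(1-\lambda)v_\lambda(P_{\sigma\tau})\big\}.\tag{2.1}$$
The formula for $v_n$ has $1/n$ in place of $\lambda$, and $v_{n-1}$ on the right.

**Ziliotto's theorem** [14, Theorem 1.2 and Proposition 2.3]. *If one of $(v_n)$ and $(v_\lambda)$ converges uniformly on $\mathbb B$, then so does the other, and the limits agree.*

### 2.2 The Tauberian theorem

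**Theorem 2.1.** *For every stochastic game with signals, the following properties are equivalent.*

*(a) There is a continuous $u:\mathbb B\to\mathbb R$ such that $\lim_{n\to\infty}v_n(\pi)=u(\hat\pi)$ for every finite information structure $\pi$.*

*(b) There is a continuous $u:\mathbb B\to\mathbb R$ such that $\lim_{\lambda\to0}v_\lambda(\pi)=u(\hat\pi)$ for every finite information structure $\pi$.*

*(c) Both families converge uniformly on $\mathbb B$, to the same limit.*

*Proof.* Normalize so that $|g|\le1$. Every $v_n$ and $v_\lambda$ then satisfies Assumption 1. Property 2 holds because the payoff of a strategy pair is the integral against $\pi$ of a function bounded by 1. Property 3 holds because a player can garble his own type.

If (a) holds, Theorem 1.1 shows that $(v_n)$ converges uniformly. If (b) holds, the same theorem applies along every sequence $\lambda_r\to0$, so $(v_\lambda)$ converges uniformly. In both cases, Ziliotto's theorem gives (c).

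Conversely, (c) implies (a) and (b), since a uniform limit of continuous functions is continuous. ∎

## 3 Three examples

We say that a family *converges everywhere* if it converges at every information structure, finite or not.

**Theorem 3.1.** *There are three stochastic games with signals, with publicly observed actions and payoffs, that have the following properties. In each, $k^\circ$ denotes a particular initial state, commonly known to the players.*

*(1) In the first game, both families converge everywhere, and $\lim v_n(k^\circ)\ne\lim v_\lambda(k^\circ)$.*

*(2) In the second game, $(v_n)$ converges everywhere and $(v_\lambda(k^\circ))$ diverges. Moreover, there is a constant $x_0$ such that, for every bounded Lipschitz $\varphi:\mathbb R\to\mathbb R$ and every sufficiently small $\varepsilon>0$, some information structure $\pi$ with infinite type spaces satisfies*
$$v_\lambda(\pi)=x_0+\varepsilon\varphi\big(\ln(1/\lambda)\big)+o(1).$$

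*(3) In the third game, $(v_\lambda)$ converges everywhere and $(v_n(k^\circ))$ diverges. Moreover, the second assertion of (2) holds with*
$$v_n(\pi)=x_0+\varepsilon\varphi(\ln n)+o(1).$$

*In all three games, the limits of the everywhere convergent families are upper semicontinuous on $\mathbb B$.*

**Corollary 3.2.** *In the first game, neither $(v_n)$ nor $(v_\lambda)$ is equicontinuous on $\mathbb B$.*

*Proof.* On a compact space, an equicontinuous family that converges pointwise converges uniformly. Ziliotto's theorem would then make the two limits equal. ∎

**Remark 3.3.** The $\ell^1$-distance between two sequences of Cesàro weights is at most $2|\ln(n/n')|$. For discounted weights it is at most $2|\ln(\lambda/\lambda')|$. Hence, in every game, the values are bounded Lipschitz functions of $\ln n$ and of $\ln(1/\lambda)$. After an affine change of payoffs, (2) and (3) therefore realize every asymptotic behaviour that is possible in any game.

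We first describe the idea. Player 1 waits for $T$ stages with payoff 0, then earns a positive payoff for a time proportional to $T$. As in [6], this opportunity is worth more under averaging than under discounting. The number $T$ is stored in a stack held jointly by the players.

An arbitrary information structure may put arbitrary data at the bottom of this stack. We design the payoffs so that the influence of these data is monotone in the horizon, which gives convergence everywhere.

For (2) and (3), we give one player an additional option, in the spirit of the last step of [14, Section 4]. Its worth depends on a clock, which may also be corrupted. For one kind of evaluation, the option is asymptotically useless whatever the clock does. For the other, it makes the value follow the clock.

### Step 1. Stacks held by the players

Let $\mathbb F=\{0,\dots,400\}$ be the field with 401 elements, and let $\delta:=1/100$.

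- A *key* is a triple $\kappa=(x,y^1,y^2)\in\mathbb F^3$.
- A *pointer* is a pair $p=(\kappa,\ell)\in\mathbb F^4$. We call $\ell$ its *label*.
- A *receipt* is a pair $(z,t)\in\mathbb F^4\times\mathbb F$. It is *valid* for Player $i$ under $\kappa$ if
$$t=y^i+z_1x+z_2x^2+z_3x^3+z_4x^4.\tag{3.1}$$

To *record* a pointer $p$ under a key $\kappa$, draw $z^1$ uniformly in $\mathbb F^4$ and set $z^2:=p-z^1$. Player $i$ privately receives the valid receipt $(z^i,t^i)$. Each record that we create has its own uniformly drawn key.

A *push* on $p$ with label $\ell$ draws a new key $\kappa$, records $p$ under $\kappa$, and replaces $p$ by $(\kappa,\ell)$.

In a *pop* of $p$, each player submits a receipt. Validity is tested under the key of $p$, and $p$ is replaced by the sum of the two submitted vectors $z$. Pops with the true receipts undo pushes in reverse order. We call a player *honest* when he submits the true receipt.

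**Lemma 3.4.** *Fix a player $i$. Without changing the law of the play, his receipts and the coordinates $x$ of the corresponding keys can all be drawn in advance, uniformly and independently of each other and of the randomness external to the records.*

*A false receipt, chosen as a function of his receipts and of this external randomness, is valid with conditional probability at most $\delta$.*

*Proof.* Whatever pointer is recorded, $(z^i,x,y^1,y^2)$ is uniform. By (3.1), the map
$$(z^i,x,y^1,y^2)\mapsto(z^i,t^i,x,y^{3-i})$$
is a bijection that does not involve the recorded pointer. We may therefore draw the right-hand side in advance for each record. We then compute $y^i$ from (3.1), and the opponent's receipt from the key and the recorded pointer.

A receipt $(z,t)\ne(z^i,t^i)$ is valid only if $x$ is a root of the nonzero polynomial
$$t-t^i-\sum_{e=1}^4(z_e-z^i_e)X^e.$$
This has probability at most $4/401\le\delta$. ∎

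Thus, against an opponent who uses his receipts only by handing them back, a player's own receipts amount to private randomization.

### Step 2. The games $\Gamma^1,\Gamma^2,\Gamma^3$

For now, actions are not observed. There are waiting states, running states and absorbing states.

**Waiting states.** A waiting state is $(p,p',p'',f)$, where $p,p',p''$ are pointers and $f\in\{*,0,1\}$. We call $p$ the *counter* and $(p',p'',f)$ the *clock*. Let $\ell$ be the label of $p'$. The *reading* of the clock is
$$\xi:=\begin{cases}f&\text{if }f\in\{0,1\},\\ 1/4&\text{if }f=*\text{ and }\ell\le200,\\ 3/4&\text{if }f=*\text{ and }\ell>200.\end{cases}$$

The payoff is 0. Each player submits a receipt, and Player 1 decides whether to quit. The following operations are then performed.

1. One push with label 1 is made on $p$.
2. Two pushes are made on $p''$, with label $\ell+1$ if $\ell<400$ and label 1 if $\ell=400$.
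3. The pointer $p'$ is popped with the submitted receipts, valid or not. If $f=*$ and Player 1's receipt is invalid, $f$ becomes 0. If $f=*$ and only Player 2's receipt is invalid, $f$ becomes 1.
4. If the new label of $p'$ is 0, then $p'$ and $p''$ are exchanged.

If Player 1 quits, the running phase starts at the next stage, in one of the following *modes*. Here $\xi$ is the reading at the beginning of the quitting stage.

| Mode | Running payoff $\alpha$ | Final payoff $\beta(\xi)$ | Round length $r$ |
|---|---|---|---|
| 0 | $1$ | $0$ | $2$ |
| 1 | $1/2$ | $0$ | $100$ |
| 2 | $1/2$ | $0.45+0.04\,\xi$ | $1$ |
| 3 | $1$ | $(8+\xi)/12$ | $1$ |

The games differ only in how the mode is selected.

- In $\Gamma^1$, the mode is 0.
- In $\Gamma^2$, Player 1 either selects mode 0 or lets Player 2 choose between modes 1 and 2.
- In $\Gamma^3$, Player 2 chooses between modes 0 and 3.

These choices are part of the actions at every waiting stage, and take effect only when Player 1 quits.

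**Running states.** A running state consists of the mode, the reading $\xi$, the counter $p$, and the position within a round of $r$ stages. The payoff is $\alpha$. At the last stage of each round, each player sends a *message*, which is either a receipt or the symbol $\mathsf G$ ("gamble"). Validity refers to the key of $p$. The first applicable rule below is used.

1. If Player 1 sends $\mathsf G$, the counter *freezes* with probability $\delta$ and *stops* otherwise.
2. If Player 1's receipt is invalid, the counter stops.
3. If Player 2 sends $\mathsf G$, the counter stops with probability $\delta$ and freezes otherwise.
4. If Player 2's receipt is invalid, the counter freezes.
5. Otherwise, $p$ is popped and a new round begins.

Stopping leads to an absorbing state with payoff $\beta(\xi)$. Freezing leads to an absorbing state with payoff $\alpha$. Note that $0\le\beta(\xi)\le\alpha\le1$.

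**Actions and signals.** Each action has two coordinates, one used only in waiting states and one used only in running states. After each stage, both players learn the payoff and whether the stage was a waiting stage. If Player 1 has just quit, they also learn the mode. Each player receives his own new receipts, and nothing else is observed.

**Notation.** For the $n$-stage game, put $h:=1/n$ and $R(s):=(1-s)^+$. For the discounted game with $\lambda<1$, put $h:=-\ln(1-\lambda)$ and $R(s):=e^{-s}$. We call these the Cesàro case and the Abel case, and write $v[h]$ for the value.

In both cases, the stages after stage $m$ have total weight $R(hm)$. The function $R$ is nonincreasing and 1-Lipschitz, with $R(\infty)=0$.

Suppose that Player 1 quits at stage $T$ and the counter stops in round $N$, with $N=\infty$ if it never stops. The total payoff is
$$\alpha R(hT)-(\alpha-\beta(\xi))\,R(hT+rhN).\tag{3.2}$$

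### Step 3. Convergence at every information structure

**Proposition 3.5.** *Consider $\Gamma^1$ in either case, $\Gamma^2$ in the Cesàro case, or $\Gamma^3$ in the Abel case. For every information structure $\pi$,*
$$v[h'](\pi)\le v[h](\pi)+2h\qquad\text{whenever }h'\le h/2.\tag{3.3}$$

*Proof.* Telling both players in advance whether the initial state is a waiting state does not change the value. Indeed, they learn this after stage 1, and at stage 1 they can prepare for the two events with separate action coordinates. The value is therefore a convex combination of the values of the two conditional structures, and we may treat these separately.

If the initial state is not a waiting state, the payoffs are nonincreasing along every play. Hence $v[h'](\pi)\le v[h](\pi)$.

Now let $\pi$ be concentrated on waiting states, and let $p_0$ be the initial counter. For infinite sequences of messages $\mathbf a,\mathbf b$, let $\zeta=\zeta(p_0,\mathbf a,\mathbf b)$ be the random round in which a counter started at $p_0$ stops under these messages. Set $\zeta=\infty$ if it never stops. This variable depends neither on the mode nor on $h$.

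For $\eta>0$, define an auxiliary game. Player 1, knowing $c$, chooses $s\in[0,\infty]$ and a sequence $\mathbf a$. Player 2, knowing $(d,s)$, either *objects* or chooses a sequence $\mathbf b$. The payoff is
$$\begin{cases}(1-\delta)R(s)&\text{if Player 2 objects},\\ R(s)-R(3s+2\eta\zeta)&\text{otherwise}.\end{cases}$$
Let $W(\eta)$ be the sup-inf of the expected payoff over randomized measurable strategies. Since $R$ is nonincreasing, $W$ is nondecreasing. We prove that
$$W(h/2)-h\le v[h](\pi)\le W(h)+2h.\tag{3.4}$$
This implies (3.3), because
$$v[h'](\pi)\le W(h')+2h'\le W(h/2)+h\le v[h](\pi)+2h.$$

*Lower bound in (3.4).* Fix an auxiliary strategy of Player 1 for $\eta=h/2$. In the Abel case we may assume that $R(s)\ge1/3$. Indeed, a choice with $R(s)<1/3$ always pays less than $1/3$, whereas $s=\ln2$ always pays at least $3/8$.

In the actual game, Player 1 draws $(s,\mathbf a)$ and quits at stage $T=\lfloor s/h\rfloor+1$, or never if $s=\infty$. He submits a constant receipt to the clock, and selects mode 0 in $\Gamma^2$. He is honest during the first $T$ rounds and then sends $\mathbf a$.

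Fix an actual strategy of Player 2. By Lemma 3.4, he can simulate it in the auxiliary game by drawing his own receipts. This determines the mode and the messages he would send while the counter runs. Let him object if one of his first $T$ messages is not the true receipt. Otherwise, let $\mathbf b$ be his subsequent messages. We compare payoffs conditionally on the initial state, the types, Player 2's receipts and both players' randomizations.

If Player 2 objects, his first dishonest message freezes the actual counter with probability at least $1-\delta$. The actual expected payoff is at least
$$(1-\delta)R(hT)\ge(1-\delta)R(s)-h.$$

If he does not object, the first $T$ rounds restore $p_0$, so $N=T+\zeta$. In mode 0, the payoff is
$$R(hT)-R(3hT+2h\zeta)\ge R(s)-R(3s+h\zeta)-h.$$
Mode 3 occurs only in the Abel case. There $\beta(\xi)\ge2/3$ for every reading, so the payoff is at least
$$R(s)-\tfrac13R(2s+h\zeta)-h\ge R(s)-R(3s+h\zeta)-h,$$
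where we used $e^{-s}\ge1/3$.

In each case, the actual payoff is at least the auxiliary payoff minus $h$. This proves the lower bound.

*Upper bound in (3.4).* Fix an actual strategy of Player 1. Player 2 will submit a constant receipt to the clock, and will choose mode 0 in $\Gamma^3$. By Lemma 3.4, Player 1 can simulate his strategy by drawing his own receipts. We turn it into an auxiliary strategy for $\eta=h$ as follows.

- If he never quits, set $s=\infty$.
- If he quits at $T$ in mode 0 and is honest for $T$ rounds, set $s=hT$ and let $\mathbf a$ be his subsequent messages.
- If he quits at $T$ in mode 0 and is dishonest in one of these rounds, set $s=hT$ and $\mathbf a=(\mathsf G,\mathsf G,\dots)$.
- If he declines mode 0 in $\Gamma^2$, set $s=1/3$, with any $\mathbf a$.

Take any auxiliary reply of Player 2. In mode 0, he implements an objection by sending $\mathsf G$ in the first round. Otherwise he is honest for $T$ rounds and then sends $\mathbf b$.

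If Player 1 never quits, both payoffs are 0. If he declines mode 0, the actual payoff is at most $1/2$. We are then in the Cesàro case, where $s=1/3$ always gives an auxiliary payoff of at least $2(1-\delta)/3>1/2$.

Consider mode 0. If Player 2 objects, then $N=1$ with probability at least $\delta$. This follows from running rule 3 if Player 1 is honest in the first round, and from rules 1 and 2 and Lemma 3.4 otherwise. The actual expected payoff is at most
$$R(s)-\delta R(s+2h)\le(1-\delta)R(s)+2h.$$

Suppose that Player 2 does not object. If Player 1 is honest for $T$ rounds, the two payoffs coincide. If he is not, then $N\le T$ with probability at least $1-\delta$. In the auxiliary game, $T+\zeta$ equals $T+1$ with probability $1-\delta$ and is infinite otherwise. So the actual expected payoff is no larger than the auxiliary one.

Taking nearly best auxiliary replies proves the upper bound. ∎

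### Step 4. The values when the clock is properly initialized

We define two kinds of information structures on waiting states. In both, $f=*$ and $p''=0$, and the counter $p$ is uniform and independent of everything else. The type of a player consists of his initial receipts.

**The finite structure $\pi^\circ$.** The pointer $p'$ is obtained by one push with label 1 on the pointer 0.

Under honest play, the clock empties one stack while building another of twice its size. Its label at stage $m$ is therefore $1+(\lfloor\log_2m\rfloor\bmod400)$, and its reading is
$$\xi_m=\begin{cases}1/4&\text{if }\lfloor\log_2m\rfloor\bmod400<200,\\ 3/4&\text{otherwise}.\end{cases}\tag{3.5}$$

**The structure associated with a sequence $(\xi_m)$ in $[1/4,3/4]$.** Draw independent labels $\ell_m\in\{1,400\}$ with $\mathbb P(\ell_m=400)=2\xi_m-1/2$, and independent uniform keys $\kappa_m$. Record $(\kappa_{m+1},\ell_{m+1})$ under $\kappa_m$ for every $m\ge1$, and set $p':=(\kappa_1,\ell_1)$.

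Under honest play, this infinite stack is never exhausted, and the expected reading at stage $m$ is $\xi_m$.

For a mode $j$ with parameters $(\alpha,\beta,r)$, put
$$V_j(s,\xi):=\alpha R(s)-(\alpha-\beta(\xi))\max\big\{(1-\delta)R((1+r)s),\ \delta R(s)\big\}.$$
These functions are nonnegative, and $V_0,V_1$ do not depend on $\xi$. Define
$$U^1:=V_0,\qquad U^2:=\max\{V_0,\min(V_1,V_2)\},\qquad U^3:=\min(V_0,V_3).$$

**Proposition 3.6.** *For either kind of structure, and in both the Cesàro and the Abel case, the value of $\Gamma^i$ satisfies*
$$v[h]=\sup_{T\in\mathbb N^*}U^i(hT,\xi_T)+O(h).$$

*Proof.* Let Player 1 quit at a fixed stage $T$, choosing in $\Gamma^2$ the branch that attains the maximum in $U^2$. He is honest with the clock and for $T$ rounds, and then sends $\mathsf G$.

Condition on Player 2's receipts and randomization. This fixes the mode and Player 2's messages. If he is honest with the clock before stage $T$, the expected reading is $\xi_T$. Otherwise, his first false receipt sets $f=1$ with probability at least $1-\delta\ge\xi_T$.

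If he is honest for $T$ rounds, then $N=T+1$ with probability $1-\delta$, and $N=\infty$ otherwise. If he is not, then $N=\infty$ with probability at least $1-\delta$.

The event used to bound the reading depends on a label or on the coordinate $x$ of a clock key. The event used to bound $N$ depends on a lottery or on the coordinate $x$ of a counter key. By Lemma 3.4, these events are conditionally independent. Since $\beta$ is affine and nondecreasing, (3.2) gives an expected payoff of at least $V_j(hT,\xi_T)$ in mode $j$. This proves the lower bound.

Conversely, let Player 2 be honest with the clock. At stage $T$, he chooses the available mode that minimizes $V_j(hT,\xi_T)$. Condition on Player 1's receipts and randomization, which fixes $T$, the mode and Player 1's messages. We may assume $T<\infty$, since otherwise the payoff is 0.

If Player 1 is honest with the clock before stage $T$, the expected reading is $\xi_T$. Otherwise, the reading is 0 outside an event of probability at most $\delta\le\xi_T$. In the running phase, Player 2 has two options.

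- By sending $\mathsf G$ at once, he ensures $N=1$ with probability at least $\delta$.
- By being honest for $T$ rounds, he ensures $N\le T+1$ with probability at least $1-\delta$.

For the second option, Lemma 3.4 covers a false receipt in the first $T$ rounds. In round $T+1$, the key is uniform and independent of Player 1's information, so any receipt is valid with probability $1/401$. Sending $\mathsf G$ in any of these rounds stops the counter with probability $1-\delta$.

The same independence holds as before. With the better of his two options, Player 2 keeps the expected payoff at most $V_j(hT,\xi_T)+rh$. ∎

### Step 5. Distinct limits and oscillations

**The game $\Gamma^1$.** We have $|V_0(s)-(R(s)-R(3s))|\le\delta$. The maximum of $R(s)-R(3s)$ is $2/3$ in the Cesàro case and $2/(3\sqrt3)$ in the Abel case. By Proposition 3.6, $v[h](\pi^\circ)\to\sup_sV_0(s)$. Therefore
$$\lim_{\lambda\to0}v_\lambda(\pi^\circ)<0.4<0.65<\lim_{n\to\infty}v_n(\pi^\circ).\tag{3.6}$$

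**The game $\Gamma^2$, Abel case.** Set $a:=V_1$, $b:=V_2$ and $\bar s:=0.04$. On $[0,\bar s]$,
$$a(s)=\tfrac12\big(e^{-s}-0.99e^{-101s}\big),\qquad b(s,\xi)=\tfrac12e^{-s}-0.99(0.05-0.04\xi)e^{-2s}.$$
These are equal at
$$s(\xi):=-\frac{\ln(0.1-0.08\xi)}{99}.$$
We have $a(s(1/4))>0.44$, whereas $V_0<0.4$. The term $V_0$ in $U^2$ therefore does not affect any of the bounds below.

**The game $\Gamma^3$, Cesàro case.** Set $a:=V_0$, $b:=V_3$ and $\bar s:=0.3$. On $[0,\bar s]$,
$$a(s)=0.01+1.97s,\qquad b(s,\xi)=1-s-0.99\,\frac{4-\xi}{12}\,(1-2s).$$
These are equal at
$$s(\xi):=\frac{8+\xi}{28+2\xi}.$$

We now treat these two situations together. In both, $\xi\mapsto s(\xi)$ is an increasing diffeomorphism from $[1/4,3/4]$ onto an interval $[s_0,s_1]\subset(0.02,\bar s)$. On $[0,\bar s]$ we have $a'>0$ and $\partial_sb<0$.

The function $b$ is 1-Lipschitz in $\xi$. It is nonincreasing in $s$ on all of $[0,\infty)$, being the minimum of two nonincreasing functions. Hence there is $\gamma>0$ such that
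$$b(s',\xi)\le b(s,\xi)-\gamma\min\{1,\ln(s'/s)\}\tag{3.7}$$
for all $s\in[s_0,s_1]$, $s'\ge s$ and $\xi\in[1/4,3/4]$.

*Divergence at $\pi^\circ$.* Take $h=2^{-400j-300}$ with $j\in\mathbb N$. By (3.5), $\xi_T=3/4$ for $T=\lfloor s_1/h\rfloor$. Thus
$$v[h](\pi^\circ)\ge a(s_1)-O(h).$$

Now take $h=2^{-400j-100}$. There are three ranges of $T$.

- If $hT\le s_0$, then $a(hT)\le a(s_0)$.
- If $s_0<hT<2^{100}$, then $\xi_T=1/4$, so $b(hT,\xi_T)\le b(s_0,1/4)=a(s_0)$.
- If $hT\ge2^{100}$, then $b(hT,\xi_T)\le R(2^{100})<a(s_0)$.

Thus $v[h](\pi^\circ)\le a(s_0)+O(h)$. Since $a(s_0)<a(s_1)$, the values diverge.

*Prescribed asymptotics.* Put $x_0:=a((s_0+s_1)/2)$. Given a bounded Lipschitz $\varphi$ and a small $\varepsilon>0$, define $S(h)\in[s_0,s_1]$ for all $h>0$ by
$$a(S(h))=x_0+\varepsilon\varphi(\ln(1/h)).$$
For small $\varepsilon$, $\ln S(h)$ is a $\frac12$-Lipschitz function of $\ln h$. Hence $h\mapsto t_h:=S(h)/h$ is a decreasing bijection of $(0,\infty)$, bi-Lipschitz in logarithmic coordinates.

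Define $\Xi:(0,\infty)\to[1/4,3/4]$ by $s(\Xi(t_h))=S(h)$. Both the oscillation of $\Xi$ and its Lipschitz constant in $\ln t$ are $O(\varepsilon)$. For small $\varepsilon$, we therefore have
$$|\Xi(t')-\Xi(t)|\le\gamma\min\{1,|\ln(t'/t)|\}.\tag{3.8}$$

The function $t\mapsto\min\{a(ht),b(ht,\Xi(t))\}$ equals $a(S(h))$ at $t=t_h$, and this is its maximum. For $t<t_h$ this follows from the monotonicity of $a$. For $t>t_h$ it follows from (3.7) and (3.8). Rounding $t_h$ to an integer changes the function by $o(1)$ as $h\to0$.

Let $\pi$ be the structure associated with the sequence $\xi_m:=\Xi(m)$. Proposition 3.6 gives
$$v[h](\pi)=x_0+\varepsilon\varphi(\ln(1/h))+o(1).\tag{3.9}$$
In the Abel case, $\ln(1/h)-\ln(1/\lambda)\to0$, so (3.9) has the required form.

### Step 6. Public actions, and proof of Theorem 3.1

Let $\Gamma$ be one of the three games, and give its action sets $I,J$ the structure of cyclic groups. Define $\widetilde\Gamma$ with state space $(K\times I\times J)\cup\{k^\circ\}$.

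In state $(k,e^1,e^2)$, the actions $(i,j)$ have the effect that $(i-e^1,j-e^2)$ has in state $k$ of $\Gamma$. In state $k^\circ$, the payoff is 0, and a state of $\Gamma$ and two private signals are drawn from $\pi^\circ$. After every stage, new *masks* $e^1,e^2$ are drawn uniformly and independently, and each player is privately told his own mask. The played actions and the payoff are announced publicly.

Suppose that $\widetilde\Gamma$ starts from a structure $\pi$ of $\Gamma$ together with such fresh masks. A player can follow any strategy of $\Gamma$ by adding his mask to each action. His announced actions are then independent and uniform, and can be drawn in advance of the play of $\Gamma$. Like the opponent's own masks, they give the opponent only a randomization device. The value is therefore $v[h](\pi)$. In particular, (3.9) holds in $\widetilde\Gamma$.

Now start $\widetilde\Gamma$ from any point $P$ of its universal belief space. After stage 1, the masks are fresh. Let $Q_{\sigma\tau}$ be the resulting structure of $\Gamma$, with the new masks omitted.

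Payoffs lie in $[0,1]$, the first stage has weight at most $h$, and $|v_n-v_{n-1}|\le1/n$. The recursive formula (2.1) therefore gives
$$\Big|\widetilde v[h](P)-\sup_\sigma\inf_\tau v[h](Q_{\sigma\tau})\Big|\le2h.$$
In particular, $\widetilde v[h](k^\circ)=v[h](\pi^\circ)+O(h)$. So (3.6) and the divergence results of Step 5 hold at $k^\circ$.

Finally, inequality (3.3) is uniform in the information structure. In every case covered by Proposition 3.5, we obtain
$$\widetilde v[h'](P)\le\widetilde v[h](P)+5h\qquad\text{whenever }h'\le h/2.$$
Consequently,
$$\limsup_{h\to0}\widetilde v[h](P)\le\inf_h\big\{\widetilde v[h](P)+5h\big\}\le\liminf_{h\to0}\widetilde v[h](P).$$
The values thus converge at every $P$. Their limit is an infimum of continuous functions, so it is upper semicontinuous. This completes the proof of Theorem 3.1. ∎
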